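\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\title{Recovering both the order and the source of the fractional Poisson equation from one noisy state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inverse source problem for $(-\Delta)^{\alpha/2}u=f$ on a bounded Lipschitz domain in $\R^d$, with zero exterior values, when the order $\alpha\in(0,2)$ is also unknown. Among smooth sources, one state $u$ determines $(\alpha,f)$ if and only if its extension by zero is not smooth. For the quantitative results, the order lies in a compact interval and the source is bounded in $H^\beta$, where $\beta>0$ and $2\beta+\alpha>1$. The source is also nondegenerate and nonnegative up to a small error. The order is then a H\"older function of $u\in L^2$, with the sharp exponent $\kappa=(2\beta+\alpha-1)/(2\beta+2\alpha)$. From $n$ random point values of a bounded state with Gaussian noise, the minimax rate is $n^{-\kappa/2}$ for the order and $n^{-\kappa/2}+n^{-\beta/(2\beta+2\alpha+d)}$ for the source. In particular, for $H^1$ sources the rate for the order is $n^{-1/4}$ in every dimension. The proofs rest on a new regularity estimate for functions that satisfy equations of two different orders.
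\end{abstract}

\section{Introduction}
Equations with a fractional Laplacian describe transport by long jumps, for instance in aquifers and turbulent flows. The order $\alpha$ fixes the tail of the jump law and usually has to be fitted to data. When the source is unknown as well, both must be found from measurements of the same state.

Neural network solvers have treated these two unknowns separately. The fPINNs of Pang et al.\ \cite{PLK} and the Monte Carlo fPINNs (MC-fPINNs) of Guo et al.\ \cite{Guo} train the order when the source is given. Sheng, Wu, Yang and Yuan \cite{SWYY} represent the source by a second network when the order is given, and bound the excess loss for $0<\alpha<1$. It is natural to train the order and the source together. At first sight this cannot work, because a state $u$ solves the equation of every order $a$ with the source $(-\Delta)^{a/2}u$.

The missing information lies at the boundary. On a smooth domain a typical state behaves like $\dist(x,\partial\Omega)^{\alpha/2}$ \cite{RS,Gr}, so a wrong order produces a singular source. This effect is used in \cite{Incl} to compare operator domains of different orders. On a Lipschitz domain the exponent depends on the boundary point, and a general source may cancel the leading singularity. Noisy data do not give pointwise asymptotics either.

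The closest inverse results that we know concern time-fractional equations. There the behaviour at the initial time gives the order in an unknown medium \cite{JK}, and gives H\"older stability when a temporal source factor is unknown \cite{AY}. In space, Lin and Liu \cite{LL} recover orders and coefficients from exterior measurements. Their work builds on unique continuation and the entanglement principle \cite{Ri,GSU,FL}, which concern functions that vanish on an open set. Here the source is unknown throughout the domain, and no exterior flux is measured. We know of no earlier stability estimate or convergence rate for this problem.

Our contributions hold on every bounded Lipschitz domain, for orders in a compact subinterval of $(0,2)$.
\begin{itemize}
\item We prove that a function which vanishes outside the domain, and satisfies equations of two different orders with regular sources, has no boundary singularity (Theorem \ref{thm:two}). This gives a necessary and sufficient condition for uniqueness among smooth sources, even with unknown lower order terms (Corollary \ref{cor:unique}).
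\item Consider the classes \eqref{eq:class} of nondegenerate, almost nonnegative $H^\beta$ sources, with $\beta>0$ and $2\beta+\alpha>1$. On these we prove H\"older stability of the order, with the best exponent. Under a further condition, which always holds for $\beta\ge3/2$, the population loss of \cite{SWYY} with a trainable order and an $H^\beta$-bounded source controls the errors in both unknowns (Theorem \ref{thm:stab}).
\item For bounded states in these classes we determine the minimax rates of both unknowns under additive Gaussian noise (Theorem \ref{thm:main}). The exponent for the order does not depend on the dimension. We also find exactly when ignorance of the order slows down the recovery of the source. For $\alpha\ge1$ it never does.
\end{itemize}
The constants depend on the domain and the dimension and are not explicit. The optimal rates are attained by estimators built from convex programs and kernels. We do not analyse the training of networks.

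Section \ref{sec:pre} sets up the problem, and Section \ref{sec:method} defines the estimators. Section \ref{sec:error} proves uniqueness, stability and the convergence rates. Section \ref{sec:ex} gives examples, and Section \ref{sec:concl} concludes.

\section{Preliminary}\label{sec:pre}
\subsection{Problem Setup}
Let $\Omega\subset\R^d$, $d\ge1$, be a bounded Lipschitz domain, and write $\Lambda^\alpha=(-\Delta)^{\alpha/2}$. We denote by $u=G_\alpha f$ the weak solution of
\begin{equation}\label{eq:pde}
\Lambda^\alpha u=f\quad\text{in }\Omega,\qquad u=0\quad\text{in }\R^d\setminus\Omega .
\end{equation}

\begin{assumption}\label{ass}
All orders belong to $I=[\alpha_-,\alpha_+]$, where $0<\alpha_-<\alpha_+<2$. The smoothness index satisfies $\beta>0$ and $2\beta+\alpha_->1$.
\end{assumption}

We use the exponents
\[
p(\alpha)=\beta+\frac{\alpha-1}{2}>0,\qquad
\kappa(\alpha)=\frac{p(\alpha)}{\beta+\alpha}\in(0,1),\qquad
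\nu(\alpha)=\frac{\beta}{2\beta+2\alpha+d}.
\]
Put $f^\pm=\max\{\pm f,0\}$. For $M\ge1$ and $\rho\ge0$ define
\begin{equation}\label{eq:class}
\begin{aligned}
\F_\alpha(M,\rho)&=\Big\{f:\ \|f\|_{H^\beta(\Omega)}\le M,\ \ \|f^-\|_{L^2(\Omega)}\le\rho,\ \ \int_\Omega G_\alpha f\ge\frac1M\Big\},\\
\Theta(M,\rho)&=\big\{(\alpha,f):\ \alpha\in I,\ f\in\F_\alpha(M,\rho),\ \|G_\alpha f\|_{L^\infty}\le M\big\}.
\end{aligned}
\end{equation}
The set $\F_\alpha(M,\rho)$ is convex. For large $M$ it contains any given nonzero, nonnegative $f\in H^\beta(\Omega)$.

The data are independent, identically distributed pairs $(X_i,Y_i)$, with $X_i$ uniform in $\Omega$ and
\begin{equation}\label{eq:data}
\mathbb E(Y_i\mid X_i)=u(X_i),\qquad \operatorname{Var}(Y_i\mid X_i)\le\sigma^2 .
\end{equation}
This covers additive Gaussian noise. For bounded $u$ it also covers the relative noise used in \cite{SWYY}. The aim is to recover $\alpha$ and $f$.

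\subsection{Notations and Function Spaces}
Positive constants $c,C$ may depend on $\Omega,I,\beta,M,\sigma$. Further dependence is indicated. We write $\|\cdot\|$ and $\|\cdot\|_r$ for the norms of $L^2(\R^d)$ and $H^r(\R^d)$, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The spaces $H^r(\Omega)$ and $C^\infty(\overline\Omega)$ consist of restrictions from $\R^d$. We put $\hat v(\xi)=\int v e^{-ix\cdot\xi}dx$ and include the factor $(2\pi)^{-d}$ in $d\xi$. The Fourier multiplier with symbol $a$ is $a(D)$. For a kernel $\phi$ we set $\phi_h=h^{-d}\phi(\cdot/h)$.

Let $V_\alpha=\{v\in H^{\alpha/2}(\R^d):v=0\text{ outside }\Omega\}$ and
\[
\E_\alpha(u,v)=\int|\xi|^\alpha\hat u\,\overline{\hat v}\,d\xi
=\frac{C_{d,\alpha}}2\iint\frac{(u(x)-u(y))(v(x)-v(y))}{|x-y|^{d+\alpha}}\,dx\,dy .
\]
For a bilinear form we abbreviate $\E_\alpha(v)=\E_\alpha(v,v)$. On $V_\alpha$ we have $|\hat v|\le|\Omega|^{1/2}\|v\|$, so $\E_\alpha(v)\asymp\|v\|_{\alpha/2}^2$ uniformly in $\alpha$. The solution $G_\alpha f\in V_\alpha$ is defined by $\E_\alpha(G_\alpha f,v)=\int fv$ for all $v\in V_\alpha$.

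If $z\in V_\alpha$ and $\E_\alpha(z,v)\ge0$ for all $0\le v\in V_\alpha$, then $z\ge0$. This is the weak maximum principle. The function $T=G_\alpha1$ satisfies $0\le T\le C$, by comparison with the explicit solution on a ball \cite{Ge}. Testing with a fixed bump gives $\E_\alpha(T)=\int T\ge c$.

We measure roughness at scale $h$ by
\begin{align*}
\omega_r(v,h)^2&=\int\min\{1,h|\xi|\}^{2r}|\hat v|^2d\xi,\\
E_h(u,v)&=\E_\alpha(u,v-e^{h^2\Delta}v)=\int|\xi|^\alpha(1-e^{-h^2|\xi|^2})\hat u\,\overline{\hat v}\,d\xi .
\end{align*}
Note that $\omega_r(v,h)\le\min\{\|v\|,h^r\|v\|_r\}$.

Since $\Omega$ is Lipschitz, there are finitely many $\zeta_k\in C_c^\infty(\R^d;[0,1])$, and open truncated cones $\Gamma_k$ with vertex $0$, such that
\begin{equation}\label{eq:cone}
\sum_k\zeta_k=1\ \text{ on }\overline\Omega,\qquad (\Omega\cap\supp\zeta_k)+\Gamma_k\subset\Omega .
\end{equation}
There is also $c_0>0$ such that
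\begin{equation}\label{eq:ball}
\Omega\cap B(x,t)\text{ contains a ball of radius }c_0t\qquad(x\in\overline\Omega,\ 0<t\le1).
\end{equation}
Fix $0\le\phi^k\in C_c^\infty(\Gamma_k)$ with integral one. Fix also $K^k\in C_c^\infty(-\Gamma_k)$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. For $0<h\le1$, \eqref{eq:cone} has two consequences. If $v$ vanishes outside $\Omega$, so does $\phi^k_h*(\zeta_kv)$. If $x\in\Omega\cap\supp\zeta_k$, then $K_h^k(x-\cdot)\in C_c^\infty(\Omega)$.

\begin{lemma}\label{lem:lift}
Let $r\in\R$, $\alpha\in I$ and $F\in H^r(\Omega)$. There is $v$ with $\Lambda^\alpha v=F$ in $\Omega$ and $\|v\|_{r+\alpha}\le C_r\|F\|_{H^r(\Omega)}$.
\end{lemma}
\begin{proof}
Extend $F$ with support in a fixed ball. Subtract a combination of $d+1$ fixed bumps supported outside $\overline\Omega$, so that the moments of orders $0$ and $1$ vanish. Then $|\hat F(\xi)|\le C_r|\xi|^2\|F\|_{H^r(\Omega)}$ for $|\xi|\le1$. Take $\hat v=|\xi|^{-\alpha}\hat F$.
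\end{proof}

\section{Methodology}\label{sec:method}
We use $n$ observations for the order and another $n$ for the source. Splitting a sample in this way affects only constants. Let $\rho_*=\rho_0(2M)/2$, where $\rho_0$ is given by Lemma \ref{lem:lower}.

\subsection{Estimation of the Order}
For a fixed order, the admissible states form a convex set. Two convex sets can be told apart by one linear statistic, whatever their dimension \cite{GJN}. We combine such tests as in Birg\'e \cite{Bi}.

Put $\tau(a)=n^{-\kappa(a)/2}$. Define a grid by $a_0=\alpha_+$ and $a_{j+1}=a_j-\tau(a_j)$, as long as the points stay in $I$. For each grid point let
\[
U_a=G_a\F_a(2M,2\rho_*).
\]
This set is convex and compact in $L^2(\Omega)$. Points with $U_a=\emptyset$ are discarded. The remaining sets are pairwise disjoint by Theorem \ref{thm:stab}.

For grid points $a<b$, choose $w_a\in U_a$ and $w_b\in U_b$ at the minimal distance $D_{ab}$. Set $\varphi_{ab}=(w_b-w_a)/D_{ab}$. We say that $b$ beats $a$ if
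\begin{equation}\label{eq:test}
Z_{ab}:=\frac{|\Omega|}{n}\sum_{i=1}^nY_i\varphi_{ab}(X_i)\ \ge\ \frac12\int_\Omega(w_a+w_b)\varphi_{ab},
\end{equation}
and that $a$ beats $b$ otherwise. Let $R(a)$ be the largest distance from $a$ to a point that beats it, with $R(a)=0$ if there is none. The estimator $\tilde\alpha$ is the smallest minimizer of $R$. If no grid point remains, take $\tilde\alpha=\alpha_+$.

\subsection{Estimation of the Source}
Define
\[
S_h^av=\sum_k\zeta_k\,\big((\Lambda^aK_h^k)*v\big).
\]
With $h=n^{-1/(2\beta+2\tilde\alpha+d)}$, the empirical version of $S_h^{\tilde\alpha}u$ is
\begin{equation}\label{eq:fhat}
\frac{|\Omega|}{n}\sum_{i=n+1}^{2n}Y_i\sum_k\zeta_k(x)(\Lambda^{\tilde\alpha}K_h^k)(x-X_i).
\end{equation}
The estimator $\tilde f$ is the projection of \eqref{eq:fhat} onto the ball of radius $M$ in $L^2(\Omega)$.

\subsection{The Loss with a Trainable Order}
Let $u_d\in L^2(\Omega)$ be a measurement of $u$, and let the trial state $w$ vanish outside $\Omega$. With the order as an additional variable, the population loss of \cite{SWYY} becomes
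\[
\mathcal L(a,w,g)=\|\Lambda^aw-g\|_{L^2(\Omega)}^2+\|w-u_d\|_{L^2(\Omega)}^2 .
\]
Our estimate in terms of this loss is a posteriori. It does not depend on how $(a,w,g)$ was computed.

\section{Error Analysis}\label{sec:error}
\subsection{Comparison of Two Orders}
This subsection does not involve $\beta$. Fix $r_*>0$ and an integer $N$ with $2N>\max\{r_*,d\}$. Put $m(\xi)=\min\{|\xi|,|\xi|^{-1}\}^{2N}$. Let $\X$ be the space of continuous complex functions $\varphi$ on $\R^d\setminus\{0\}$ such that $\varphi/m\to0$ at $0$ and at infinity. Its norm is $\sup|\varphi|/m$. Set
\[
\ell_\eta(\xi)=\frac{|\xi|^\eta-1}{\eta}\quad(\eta>0),\qquad\ell_0(\xi)=\log|\xi| .
\]
The next lemma is a dual form of unique continuation for the fractional and logarithmic Laplacians \cite{Ri,GSU,CHW}. Its proof uses the heat semigroup argument of \cite{GU}; see also \cite{FL}.

\begin{lemma}\label{lem:dense}
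Let $\alpha>0$ and $0\le\eta<2$, and let $B$ be an open ball. The functions
\begin{equation}\label{eq:family}
|\xi|^{2N+\alpha}(\hat\chi_1+\ell_\eta\hat\chi_2),\qquad\chi_1,\chi_2\in C_c^\infty(B;\mathbb C),
\end{equation}
are dense in $\X$.
\end{lemma}
\begin{proof}
Every continuous functional on $\X$ has the form $\varphi\mapsto\int\varphi m^{-1}d\mu_0$, where $\mu_0$ is a finite complex measure on $\R^d\setminus\{0\}$. Suppose that it annihilates \eqref{eq:family}. Fix $\chi\in C_c^\infty(B;\mathbb C)$ and put
\[
d\mu=|\xi|^{2N+\alpha}\hat\chi\,m^{-1}d\mu_0,\qquad W(x)=\int e^{ix\cdot\xi}d\mu .
\]
All functions $|\xi|^{2k}(1+|\ell_\eta|)$ are $|\mu|$-integrable. In particular $W$ and all its derivatives are bounded. For $x$ in a small ball $U$ about $0$, the functions $\Delta^k\chi(\cdot+x)$ belong to $C_c^\infty(B)$. Hence
\begin{equation}\label{eq:vanish}
W(x)=0,\qquad\int e^{ix\cdot\xi}|\xi|^{2k}\ell_\eta\,d\mu=0\qquad(x\in U,\ k\ge1).
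\end{equation}

Fix $x\in U$ and let $w(t)=e^{t\Delta}W(x)$. Each derivative $w^{(k)}(t)=e^{t\Delta}\Delta^kW(x)$ is bounded. It is $O(e^{-c/t})$ as $t\to0$, because $W$ vanishes near $x$. We use the formula
\[
2\Gamma(1-\eta/2)\,\ell_\eta(\xi)=\int_0^\infty(e^{-t}-e^{-t|\xi|^2})\,t^{-1-\eta/2}dt .
\]
For fixed $\xi$ the integrand has one sign, so Fubini's theorem applies in \eqref{eq:vanish}. It gives $\int_0^\infty w^{(k)}(t)t^{-1-\eta/2}dt=0$. Integrating by parts $k$ times and substituting $y=1/t$, we get
\[
\int_0^\infty y^{k-1}\,y^{\eta/2}w(1/y)\,dy=0\qquad(k\ge1).
\]
An exponentially decaying function with no nonzero moment vanishes, since its Fourier transform is analytic in a strip. Thus $e^{t\Delta}W=0$ on $U$. By analyticity in $x$ it vanishes on $\R^d$, so $\mu=0$. As $\chi$ was arbitrary, $\mu_0=0$. The Hahn--Banach theorem completes the proof.
\end{proof}

\begin{theorem}\label{thm:two}
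Let $\alpha_1,\alpha_2\in I$ and $u,v_1,v_2\in L^2(\R^d)$. Suppose that $u=0$ outside $\Omega$ and that, in the sense of distributions,
\[
\Lambda^{\alpha_1}(u-v_1)=\Lambda^{\alpha_2}(u-v_2)=0\quad\text{in }\Omega .
\]
Then for $0<r\le r_*$ and $0<h\le1$,
\begin{equation}\label{eq:two}
|\alpha_1-\alpha_2|\,\omega_r(u,h)\le C\big(\omega_r(v_1,h)+\omega_r(v_2,h)+h^r\|u\|\big),
\end{equation}
where $C$ depends only on $d,c_0,I,r_*$. In particular, if $\alpha_1\ne\alpha_2$ and $v_1,v_2\in H^r(\R^d)$, then $u\in H^r(\R^d)$.
\end{theorem}
\begin{proof}
Assume $\eta=\alpha_2-\alpha_1>0$. Let $\psi=\Delta^{N+1}\psi_0$, where $\psi_0\in C_c^\infty(B(0,1))$ is radial and nonzero. Then $\hat\psi\in\X$.

Let $B_1,\dots,B_J$ be the balls of radius $c_0/2$ centred at a $c_0/2$-net of $B(0,2)$. By \eqref{eq:ball}, whenever $0<t\le1$ and $\dist(x,\Omega)\le t$, some index $j$ satisfies
\begin{equation}\label{eq:inside}
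x-tB_j\subset\Omega .
\end{equation}

Let $\theta>0$. For each $j$, Lemma \ref{lem:dense} gives $\chi_1,\chi_2\in C_c^\infty(B_j)$ with
\[
\hat\psi=a_j+b_j+e_j,\quad
a_j=|\xi|^{2N+\alpha_1}\Big(\hat\chi_1-\frac{\hat\chi_2}\eta\Big),\quad
b_j=|\xi|^{2N+\alpha_2}\frac{\hat\chi_2}\eta,\quad \|e_j\|_\X<\theta .
\]
This choice can be made uniformly in the orders. Indeed,
\[
|\xi|^{\alpha_1}\ell_\eta(\xi)=\int_0^1|\xi|^{\alpha_1+y\eta}\log|\xi|\,dy .
\]
So for fixed $\chi_1,\chi_2$, the function \eqref{eq:family} with $\alpha=\alpha_1$ depends continuously in $\X$ on $(\alpha_1,\alpha_2)$. This holds on the whole compact triangle $\alpha_-\le\alpha_1\le\alpha_2\le\alpha_+$, and Lemma \ref{lem:dense} includes its diagonal. Finitely many pairs $(\chi_1,\chi_2)$ therefore suffice, and
\[
|a_j|+|b_j|\le C_\theta\,\eta^{-1}m .
\]

Under \eqref{eq:inside}, the number $a_j(tD)(u-v_1)(x)$ is the value of $\Lambda^{\alpha_1}(u-v_1)$ on a test function supported in $x-tB_j$. It is therefore zero. Likewise $b_j(tD)(u-v_2)(x)=0$. If $\dist(x,\Omega)>t$, then $\psi_t*u(x)=0$. Hence at every point of $\R^d$,
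\[
|\psi_t*u|\le\sum_{j=1}^J\big(|a_j(tD)v_1|+|b_j(tD)v_2|+|e_j(tD)u|\big).
\]
Plancherel's theorem gives, for $0<t\le1$,
\begin{equation}\label{eq:scale}
\|\hat\psi(tD)u\|\le\frac{JC_\theta}{\eta}\big(\|m(tD)v_1\|+\|m(tD)v_2\|\big)+J\theta\|m(tD)u\| .
\end{equation}

Square \eqref{eq:scale} and integrate over $(0,1)$ against $d\pi=\min\{1,h/t\}^{2r}dt/t$. Since $r\le r_*<2N$,
\[
\int_0^1m(t\xi)^2d\pi\le C\min\{1,h|\xi|\}^{2r}.
\]
For $|\xi|\ge1$, the interval $0<t<1/|\xi|$ gives
\[
\int_0^1|\hat\psi(t\xi)|^2d\pi\ge c\min\{1,h|\xi|\}^{2r},
\]
because $\hat\psi$ is radial, analytic and nonzero. The frequencies $|\xi|<1$ contribute at most $h^r\|u\|$ to $\omega_r(u,h)$. Therefore
\[
\omega_r(u,h)\le h^r\|u\|+\frac{C'_\theta}\eta\big(\omega_r(v_1,h)+\omega_r(v_2,h)\big)+C\theta\,\omega_r(u,h),
\]
with $C$ independent of $\theta$. The left side is finite, so the choice $\theta=1/(2C)$ proves \eqref{eq:two}. For the last assertion, divide by $h^r$ and let $h\to0$.
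\end{proof}

We call a linear operator $P$ \emph{of order lower than $\alpha$} if, for some $\delta>0$, it maps $H^r(\R^d)$ into $H^{r-\alpha+\delta}(\Omega)$ for all $r\ge0$.

\begin{corollary}\label{cor:unique}
Let $u\in L^2(\R^d)$ vanish outside $\Omega$. If $u\notin C^\infty(\R^d)$, there is at most one $\alpha\in(0,2)$ such that $(\Lambda^\alpha+P)u\in C^\infty(\overline\Omega)$ for some $P$ of order lower than $\alpha$. If $u\in C^\infty(\R^d)$, then $\Lambda^\alpha u\in C^\infty(\overline\Omega)$ for every $\alpha\in(0,2)$.
\end{corollary}
\begin{proof}
Suppose that $\alpha_1\ne\alpha_2$ both have the property, and choose $I$ to contain them. Take a common $\delta$ for the two lower order operators. If $u\in H^r(\R^d)$, then $\Lambda^{\alpha_i}u\in H^{r-\alpha_i+\delta}(\Omega)$ for $i=1,2$. Lemma \ref{lem:lift} and Theorem \ref{thm:two} give $u\in H^{r+\delta}(\R^d)$. Starting from $r=0$, we find that $u$ is smooth. The second assertion is immediate.
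\end{proof}

\subsection{Exact Regularity of the State}
To make \eqref{eq:two} quantitative we need a lower bound for $\omega_r(u,h)$ at every scale. We first need an upper bound. It is the Besov regularity of Borthagaray, Li and Nochetto \cite{BN,BLN}, based on the method of Savar\'e \cite{Sa}. We include a short proof, since the constants must be uniform in $\alpha$. Fix $\gamma$ with
\[
\max\{0,(1-\alpha_-)/2\}<\gamma<\gamma':=\min\{\beta,1/2\}.
\]

\begin{lemma}\label{lem:upper}
If $\alpha\in I$ and $u=G_\alpha f$, then $E_h(u)\le Ch\|f\|_{H^\gamma(\Omega)}^2$ for all $h>0$. Consequently
\begin{equation}\label{eq:tail}
\int_{|\xi|>1/h}|\hat u|^2d\xi\le Ch^{1+\alpha}\|f\|_{H^\gamma(\Omega)}^2 .
\end{equation}
\end{lemma}
\begin{proof}
Normalize $\|f\|_{H^\gamma(\Omega)}=1$ and extend $f$ to $\R^d$. Then $\|u\|_{\alpha/2}\le C$, which settles the case $h\ge1$. It suffices to bound $E_h(z)$ for $z=\zeta_ku$ and $h\le1$. We have
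\[
\E_\alpha(z,v)=\int Fv\quad(v\in V_\alpha),\qquad F=\zeta_kf+[\Lambda^\alpha,\zeta_k]u .
\]
The elementary bound $\big||\xi|^\alpha-|\xi'|^\alpha\big|\le C\langle\xi-\xi'\rangle^3\langle\xi'\rangle^{\alpha-1}$ and Young's inequality show that the commutator maps $H^{\alpha/2}$ boundedly into $H^{1-\alpha/2}$. Thus $\|F\|_\lambda\le C$ with $\lambda=\min\{\gamma,1-\alpha/2\}$. Note that $2\lambda+\alpha-1\ge c>0$.

Test the equation with $v=z-\phi_h^k*z\in V_\alpha$. Since
\[
1-\operatorname{Re}\widehat{\phi^k}(\xi)\ge c\min\{1,|\xi|\}^2,\qquad|1-\widehat{\phi^k}(\xi)|\le C\min\{1,|\xi|\},
\]
we obtain
\[
E_h(z)^2\le C\int\min\{1,h|\xi|\}^2\langle\xi\rangle^{-2\lambda}|\hat z|^2d\xi .
\]
Let $A(h)=\sup_{t\ge h}E_t(z)/t$, which is finite. For $t\ge h$ we have $\int_{|\xi|>1/t}|\hat z|^2d\xi\le CA(h)t^{1+\alpha}$. Splitting the integral into dyadic shells gives
\[
E_h(z)^2\le Ch^2+CA(h)\Big(h^2\sum_{j\ge0}2^{j(1-2\lambda-\alpha)}+h^{1+2\lambda+\alpha}\Big)\le Ch^2(1+A(h)).
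\]
The function $A$ is nonincreasing. Applying the last bound at every $t\in[h,1]$ yields $A(h)^2\le C(1+A(h))$, so $A(h)\le C$.
\end{proof}

The lower bound is an averaged Hopf lemma. Its proof uses a dilation, as in the Pohozaev identity \cite{RS2}, and a comparison with $T$ that is familiar from \cite{Ku}. For related boundary estimates on Lipschitz domains, see \cite{CFR}.

\begin{lemma}\label{lem:lower}
For every $M\ge1$ there is $\rho_0=\rho_0(M)>0$ with the following property. If $\alpha\in I$, $f\in\F_\alpha(M,\rho_0)$ and $u=G_\alpha f$, then
\[
\omega_r(u,h)\ge c\,h^{(1+\alpha)/2}\qquad(0<h\le1,\ 0<r\le\beta+2).
\]
\end{lemma}
\begin{proof}
Write $\E=\E_\alpha$.

\emph{Step 1: positivity.} We claim that
\begin{equation}\label{eq:kato}
\E(T,v)\le\int_{\R^d}v\qquad\text{for }0\le v\in H^{\alpha/2}(\R^d)\cap L^1(\R^d).
\end{equation}
For $k>0$ put $w=(v-kT)^+$. Then $v-w=\min\{v,kT\}\in V_\alpha$, so $\E(T,v-w)\le\int v$. Moreover
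\[
k\E(T,w)=\E(v,w)-\E(v-kT,w)\le\E(v,w)-\E(w)\le\E(v)/4 .
\]
Letting $k\to\infty$ proves \eqref{eq:kato}. The heat semigroup preserves positivity and mass, so
\begin{equation}\label{eq:pos}
E_h(T,v)=\int v-\E(T,e^{h^2\Delta}v)\ge0\qquad(0\le v\in V_\alpha,\ h>0).
\end{equation}

\emph{Step 2: the constant source.} Let $D_\lambda v=\lambda^\alpha v(\cdot/\lambda)$ and $\lambda=1+h$. By scaling, \eqref{eq:kato} also holds with $D_\lambda T$ in place of $T$. Hence $\E(D_\lambda T,T)\le\E(T)$, and
\[
\E(D_\lambda T-T)\ge(\lambda^{d+\alpha}-1)\E(T)\ge ch .
\]
For an upper bound, write $T=T'+T''$ with $T'=\phi_h^1*T$. On the Fourier side,
\[
\E(T'')+h^2\|T'\|_{1+\alpha/2}^2\le C(E_h(T)+h^2).
\]
The function $T'$ is supported in a fixed ball, and
\[
D_\lambda T'-T'=\int_1^\lambda D_t(\alpha T'-x\cdot\nabla T')\,\frac{dt}t .
\]
It follows that $\E(D_\lambda T-T)\le C(E_h(T)+h^2)$. Thus $E_h(T)\ge ch$ for small $h$. By monotonicity in $h$, this holds for all $h\le1$.

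\emph{Step 3: the positive part of the source.} Let $u_1=G_\alpha f^+$, so that $\int u_1\ge1/M$. Choose $k_0>0$ with $C_{d,\alpha}|x-y|^{-d-\alpha}\ge k_0$ for $x,y\in\Omega$ and $\alpha\in I$. Put
\[
b=\frac{k_0\int u_1}{1+k_0\int T}\ge c,\qquad v=u_1-bT .
\]
Then $k_0\int v^+\ge k_0\int v=b$. Therefore
\[
-b\int v^-\le\int(f^+-b)v^-=\E(v^+,v^-)-\E(v^-)\le-b\int v^--\E(v^-).
\]
This forces $v\ge0$. By \eqref{eq:pos}, $E_h(T,u_1)\ge bE_h(T)$. The Cauchy--Schwarz inequality gives $E_h(u_1)\ge b^2E_h(T)\ge ch$.

\emph{Step 4: the negative part.} The map $f\mapsto f^-$ does not increase the Gagliardo norm of $H^{\gamma'}(\Omega)$. Interpolation gives $\|f^-\|_{H^\gamma(\Omega)}\le C\rho_0^{1-\gamma/\gamma'}$. Apply Lemma \ref{lem:upper} to $G_\alpha f^-$ and use the triangle inequality for $E_h^{1/2}$. For $\rho_0$ small we get $E_h(u)\ge ch$ for all $h\le1$.

\emph{Step 5: localization in frequency.} Let $L\ge1$. By Lemma \ref{lem:upper}, the frequencies $|\xi|<1/(Lh)$ and $|\xi|>L/h$ contribute to $E_h(u)$ at most
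\[
CL^{-2}E_{Lh}(u)+CE_{h/L}(u)\le Ch/L .
\]
For a large fixed $L$, the remaining frequencies contribute at least $ch/2$. On them $|\xi|^\alpha\le(L/h)^\alpha$ and $\min\{1,h|\xi|\}\ge1/L$. The lemma follows.
\end{proof}

\subsection{Stability}
\begin{lemma}\label{lem:bias}
Let $\|f\|_{H^\beta(\Omega)}\le M$, $u=G_\alpha f$ and $0<\delta<1$. If $a,\alpha\in I$, $|a-\alpha|\le\delta/4$ and $0<h\le1$, then
\[
\|S_h^au-f\|_{L^2(\Omega)}\le Ch^\beta+C_\delta|a-\alpha|\big(1+h^{(1-\alpha)/2-\delta}\big).
\]
\end{lemma}
\begin{proof}
In $\Omega$ we have $S_h^\alpha u=\sum_k\zeta_k(K_h^k*f)$ for any extension of $f$. The moment conditions give $\|S_h^\alpha u-f\|_{L^2(\Omega)}\le Ch^\beta$. Next, \eqref{eq:tail} gives $\|u\|_{(1+\alpha-\delta)/2}\le C_\delta$, while
\[
\big||\xi|^a-|\xi|^\alpha\big|\le C_\delta|a-\alpha|\langle\xi\rangle^{\alpha+\delta/2}.
\]
Hence
\[
\|(S_h^a-S_h^\alpha)u\|\le C_\delta|a-\alpha|\max_k\sup_\xi\,\langle\xi\rangle^{(\alpha-1)/2+\delta}|\widehat{K^k}(h\xi)| .
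\]
The supremum is at most $C(1+h^{(1-\alpha)/2-\delta})$.
\end{proof}

\begin{theorem}\label{thm:stab}
Let Assumption \ref{ass} hold. Let $\alpha,a\in I$, $f\in\F_\alpha(M,\rho_0(M))$ and $u=G_\alpha f$.

(i) For every $g\in\F_a(M,\rho_0(M))$,
\begin{equation}\label{eq:stab}
|a-\alpha|\le C\|G_ag-G_\alpha f\|^{\kappa(\alpha)}.
\end{equation}

(ii) Suppose also that $2\beta+2\alpha_->1+\alpha_+$. Let $w\in L^2(\R^d)$ vanish outside $\Omega$, and let $\|g\|_{H^\beta(\Omega)}\le M$, with no sign condition. Put $\varepsilon=\mathcal L(a,w,g)^{1/2}+\|u_d-u\|_{L^2(\Omega)}$. Then for $0<\delta<\min\{\beta,1\}$,
\[
|a-\alpha|\le C\varepsilon^{\kappa(\alpha)},\qquad
\|g-f\|_{L^2(\Omega)}\le C_\delta\big(\varepsilon^{\kappa(\alpha)}+\varepsilon^{(\beta-\delta)/(\beta+\alpha)}\big).
\]
\end{theorem}
\begin{proof}
In case (i) put $w=G_ag$ and $\varepsilon=\|u-w\|$. In both cases we may assume $\varepsilon\le1$. Let $r=\beta+\min\{a,\alpha\}$. Lemma \ref{lem:lift} gives $v_1,v',v''$ such that, in $\Omega$,
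\[
\Lambda^\alpha v_1=f,\qquad\Lambda^av'=g,\qquad\Lambda^av''=\Lambda^aw-g,
\]
with $\|v_1\|_r+\|v'\|_r\le C$ and $\|v''\|\le C\varepsilon$. Apply Theorem \ref{thm:two} with $v_2=u-w+v'+v''$, and then Lemma \ref{lem:lower}. This gives
\[
|a-\alpha|\,h^{(1+\alpha)/2}\le C(\varepsilon+h^r)\qquad(0<h\le1).
\]
Put $k=1-(1+\alpha)/(2r)$. If $a\ge\alpha$, then $k=\kappa(\alpha)$. Under the hypothesis of (ii), $k\ge c>0$ for all $a$. In either situation take $h=\varepsilon^{1/r}$, or let $h\to0$ if $\varepsilon=0$. We obtain $|a-\alpha|\le C\varepsilon^k$.

If $\varepsilon=0$, all the claims follow. Otherwise $|a-\alpha|\log(1/\varepsilon)\le C$. Both $\kappa(\alpha)$ and $\kappa(a)$ differ from $k$ by at most $C|a-\alpha|$, so either may replace $k$. This proves the first bound in (ii). It also proves (i), where the two pairs may be interchanged.

For the second bound in (ii), we may assume that $\varepsilon$ is so small that $|a-\alpha|\le\delta/4$. Take $h=\varepsilon^{1/(\beta+\alpha)}$. As at the start of the proof of Lemma \ref{lem:bias},
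\[
\|S_h^aw-g\|_{L^2(\Omega)}\le C(h^\beta+\varepsilon).
\]
Also $\|S_h^a(w-u)\|\le Ch^{-a}\varepsilon\le Ch^\beta$. Finally $\varepsilon^{\kappa(\alpha)}=h^{p(\alpha)}$, so Lemma \ref{lem:bias} gives $\|S_h^au-f\|_{L^2(\Omega)}\le C_\delta(\varepsilon^{\kappa(\alpha)}+h^{\beta-\delta})$. Add the three estimates.
\end{proof}

\subsection{Approximation Error}
We now show how well a state can be imitated with a wrong order. This controls the error caused by the grid, and it also supplies the lower bounds.

\begin{proposition}\label{prop:app}
For every $\theta>0$ there are $\eta_\theta,C_\theta>0$ with the following property. Let $\|f\|_{H^\beta(\Omega)}\le M$, and let $\alpha$ and $a=\alpha+\eta$ lie in $I$, with $0\le\eta\le\eta_\theta$. Then some $g$ satisfies
\[
\|g-f\|_{H^\beta(\Omega)}\le\theta,\qquad\|G_ag-G_\alpha f\|\le C_\theta\,\eta^{1/\kappa(\alpha)}.
\]
If $f=1$, then in addition $0\le G_ag\le C_0$, where $C_0$ depends only on $\Omega$ and $I$.
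\end{proposition}
\begin{proof}
Let $u=G_\alpha f$, $p=p(\alpha)$ and $0<\eta\le1/4$. Let $0<h\le1$ satisfy $h^{-\eta}\le2$. By \eqref{eq:tail}, $u\in V_a$. With $c_\eta=\eta/\Gamma(1-\eta/2)$ we have $|\xi|^\eta=c_\eta\int_0^\infty(1-e^{-t^2|\xi|^2})t^{-1-\eta}dt$. Therefore
\begin{equation}\label{eq:sub}
\E_a(u,v)=c_\eta\int_0^\infty E_t(u,v)\,t^{-1-\eta}dt\qquad(v\in V_a),
\end{equation}
where $E_t$ refers to the order $\alpha$. Define $z\in V_a$ by
\[
\E_a(z,v)=c_\eta\int_0^hE_t(u,v)\,t^{-1-\eta}dt\qquad(v\in V_a).
\]
Lemma \ref{lem:upper} gives $|E_t(u,v)|\le Ct^{1/2}\|v\|_{a/2}$. Hence $\|z\|_{a/2}\le C\eta h^{1/2}$.

Since $E_t(u,v)=\int(f-e^{t^2\Delta}\Lambda^\alpha u)v$, the rest of \eqref{eq:sub} says that $u-z=G_ag_1$, where
\[
g_1=\frac{h^{-\eta}}{\Gamma(1-\eta/2)}f-c_\eta\int_h^\infty e^{t^2\Delta}\Lambda^\alpha u\;t^{-1-\eta}dt .
\]
By \eqref{eq:tail} and a dyadic decomposition, $\|e^{t^2\Delta}\Lambda^\alpha u\|_\beta\le Ct^{-p}$ for $t\le1$. For $t\ge1$ this norm is at most $Ct^{-\alpha}$. The coefficient of $f$ differs from $1$ by at most $C\eta(1+\log(1/h))$. Thus
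\[
\|g_1-f\|_{H^\beta(\Omega)}\le C\eta h^{-p}.
\]

It remains to restore the smooth part of $z$. The function $z'=\sum_k\phi_h^k*(\zeta_kz)$ is smooth and vanishes outside $\Omega$. It satisfies
\begin{align*}
\|z-z'\|&\le Ch^{a/2}\|z\|_{a/2}\le C\eta h^{(1+\alpha)/2},\\
\|\Lambda^az'\|_\beta&\le Ch^{-\beta-a/2}\|z\|_{a/2}\le C\eta h^{-p}.
\end{align*}
Put $g=g_1+\Lambda^az'$ in $\Omega$. Then $G_ag=u-z+z'$, and
\[
\|g-f\|_{H^\beta(\Omega)}\le C_1\eta h^{-p},\qquad\|G_ag-u\|\le C\eta h^{(1+\alpha)/2}.
\]
Choose $h=(C_1\eta/\theta)^{1/p}$. For small $\eta$ this satisfies $h\le1$ and $h^{-\eta}\le2$. Since $1+(1+\alpha)/(2p)=1/\kappa(\alpha)$, both estimates follow.

If $f=1$, then \eqref{eq:pos} and the maximum principle give $z\ge0$ and $T-z\ge0$. Hence $0\le T-z+z'\le C_0$.
\end{proof}

\subsection{Statistical Error}
\begin{proposition}\label{prop:sta}
Let $(\alpha,f)\in\Theta(M,\rho_*)$, let \eqref{eq:data} hold, and put $q=2/\max_I\kappa>2$. Then
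\[
\mathbb P(|\tilde\alpha-\alpha|\ge x)\le C\big(n^{-\kappa(\alpha)/2}/x\big)^{q-1}\qquad(x>0).
\]
\end{proposition}
\begin{proof}
We may assume that $n$ is large. The function $\kappa$ is Lipschitz and $\tau(a)\log n\le C$. Hence
\begin{equation}\label{eq:slow}
\tau(a')\asymp\tau(a)\quad\text{if }a,a'\in I\text{ and }|a'-a|\le\tau(a).
\end{equation}
Let $a$ be the smallest point of the full grid with $a\ge\alpha$. Then $a-\alpha\le\tau(a)\asymp\tau(\alpha)$. Apply Proposition \ref{prop:app} with $\theta=\min\{M,\rho_*\}$. For large $n$ the resulting source lies in $\F_a(2M,2\rho_*)$. So $U_a\ne\emptyset$, and $u=G_\alpha f$ satisfies
\[
\dist(u,U_a)\le Cn^{-1/2}.
\]

Let $b>a$ be a retained grid point. The statistic $Z_{ab}$ in \eqref{eq:test} has mean $\int u\varphi_{ab}$ and variance at most $|\Omega|(M^2+\sigma^2)/n$. By convexity and the choice of closest points, $\int(w-w_a)\varphi_{ab}\le0$ for all $w\in U_a$. If $b$ beats $a$, it follows that
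\[
|Z_{ab}-\mathbb EZ_{ab}|+\dist(u,U_a)\ge D_{ab}/2 .
\]
The case $b<a$ is symmetric. Markov's inequality for the square of the left side gives
\[
\mathbb P(b\text{ beats }a)\le\min\{1,\,Cn^{-1}D_{ab}^{-2}\}.
\]
By Theorem \ref{thm:stab}(i), $D_{ab}$ is at least $c|a-b|^{1/\kappa(a)}$ and at least $c|a-b|^{1/\kappa(b)}$. Since $2/\kappa\ge q$, we obtain
\[
\mathbb P(b\text{ beats }a)\le C\Big(\frac{\min\{\tau(a),\tau(b)\}}{|a-b|}\Big)^q\le C\,\tau(a)^{q-1}\frac{\tau(b)}{|a-b|^q}.
\]

The intervals $(b-\tau(b),b]$ are disjoint. By \eqref{eq:slow}, $\tau(b)\le C|a-b|$ for $b\ne a$, so $|y-a|\le C|a-b|$ on the interval of $b$. Summing over $|a-b|\ge x$ gives
\[
\mathbb P(R(a)\ge x)\le C\tau(a)^{q-1}\int_\R\max\{x,|y-a|\}^{-q}dy\le C(\tau(a)/x)^{q-1}.
\]
If $\tilde\alpha\ne a$, one of these two points beats the other. Hence $|\tilde\alpha-a|\le\max\{R(\tilde\alpha),R(a)\}=R(a)$. Together with $a-\alpha\le\tau(a)\asymp\tau(\alpha)$, this proves the claim.
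\end{proof}

\subsection{Convergence Rates}
\begin{theorem}\label{thm:main}
Let $\Omega$ be a bounded Lipschitz domain, and let Assumption \ref{ass} hold.

(i) Let $M\ge1$. For all $(\alpha,f)\in\Theta(M,\rho_*)$ and all data satisfying \eqref{eq:data}, the estimators of Section \ref{sec:method} satisfy
\[
\mathbb E|\tilde\alpha-\alpha|\le Cn^{-\kappa(\alpha)/2},\qquad
\mathbb E\|\tilde f-f\|_{L^2(\Omega)}\le C\big(n^{-\kappa(\alpha)/2}+n^{-\nu(\alpha)}\big).
\]

(ii) Let the errors $Y_i-u(X_i)$ be $N(0,\sigma^2)$ and independent of the $X_i$, with $\sigma>0$. Let $M\ge M_0(\Omega,I,\beta)$, $\rho>0$ and $\alpha_0\in[\alpha_-,\alpha_+)$. Let $\Theta_n$ be the part of $\Theta(M,\rho)$ on which $|\alpha-\alpha_0|\le1/\log n$. Then for large $n$,
\begin{align*}
\inf_{\bar\alpha}\sup_{\Theta_n}\mathbb E|\bar\alpha-\alpha|&\ge c\,n^{-\kappa(\alpha_0)/2},\\
\inf_{\bar f}\sup_{\Theta_n}\mathbb E\|\bar f-f\|_{L^2(\Omega)}&\ge c\big(n^{-\kappa(\alpha_0)/2}+n^{-\nu(\alpha_0)}\big).
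\end{align*}
The infima run over all estimators based on $n$ observations, and $c$ may also depend on $\alpha_0$ and $\rho$. If $\beta>d/2$, the same holds for $\rho=0$.
\end{theorem}

On $\Theta_n$ the rates at $\alpha$ and at $\alpha_0$ are comparable. So for $M\ge M_0$ and $0<\rho\le\rho_*$, the two parts agree up to constants.

\begin{proof}
(i) Since $q-1>1$, integrating Proposition \ref{prop:sta} gives the first bound.

For the second, we may assume that $n$ is large. Write $\kappa=\kappa(\alpha)$ and $h_0=n^{-1/(2\beta+2\alpha+d)}$. The event $|\tilde\alpha-\alpha|>1/\log n$ has probability at most $C(n^{-\kappa/2}\log n)^{q-1}\le Cn^{-\kappa/2}$. On it the error of $\tilde f$ is at most $2M$. Off it, $h\asymp h_0$.

Given $\tilde\alpha$, the function \eqref{eq:fhat} has mean $S_h^{\tilde\alpha}u$. Its integrated variance is at most $Cn^{-1}h^{-2\tilde\alpha-d}=Ch^{2\beta}$. The projection does not increase the error. Lemma \ref{lem:bias} with $\delta=\frac12\min_I\kappa$ now gives
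\[
\mathbb E\|\tilde f-f\|_{L^2(\Omega)}\le Ch_0^\beta+Cn^{-\kappa/2}\big(1+h_0^{(1-\alpha)/2-\delta}\big).
\]
Finally $n^{-\kappa/2}=h_0^{p(\alpha)+d\kappa/2}$, so
\[
n^{-\kappa/2}h_0^{(1-\alpha)/2-\delta}=h_0^{\beta+d\kappa/2-\delta}\le h_0^\beta=n^{-\nu(\alpha)}.
\]

(ii) Write $\alpha=\alpha_0$. The Kullback--Leibler divergence between the data from two states $u,w$ is $n\|u-w\|^2/(2\sigma^2|\Omega|)$. We use two standard bounds \cite[Theorems 2.2 and 2.5]{Ts}.
\begin{itemize}
\item Two parameters at distance $D$, with divergence at most $K$, force a risk of at least $De^{-K}/8$.
\item Suppose that $J+1\ge3$ parameters have mutual distances at least $D$, and that each has divergence at most $(\log J)/16$ from the first. Then the risk is at least $cD$.
\end{itemize}
Choose $M_0$ so that $\|1\|_{H^\beta(\Omega)}$, $1/\int T$, $\|T\|_{L^\infty}$ and $C_0$ are at most $M_0/2$ for all orders in $I$.

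First apply Proposition \ref{prop:app} to $f=1$, with $\eta=n^{-\kappa(\alpha)/2}$ and a small fixed $\theta$. For large $n$, both $(\alpha,1)$ and $(\alpha+\eta,g)$ lie in $\Theta_n$. The state $w=G_{\alpha+\eta}g$ satisfies $\|w-T\|\le C_\theta n^{-1/2}$, so the divergence is bounded. This proves the bound for the order.

The two sources are also at distance at least $c\eta$. To see this, we first note that some $\phi\in C_c^\infty(\Omega)$ satisfies
\[
A:=\int|\xi|^\alpha\log|\xi|\,\hat\phi\,\overline{\hat T}\,d\xi\ne0 .
\]
Indeed, $\varphi\mapsto\int\varphi\overline{\hat T}d\xi$ is a nonzero continuous functional on $\X$. For $\chi\in C_c^\infty(\Omega)$, its value at $|\xi|^{2N+\alpha}\hat\chi$ is $\int(-\Delta)^N\chi=0$. If $A$ vanished for all $\phi$, this functional would annihilate \eqref{eq:family} with $\eta=0$ and $B\subset\Omega$. That contradicts Lemma \ref{lem:dense}. Since $\|w-T\|=o(\eta)$, we get
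\[
\int(g-1)\phi=\int(w-T)\Lambda^{\alpha+\eta}\phi+\int T(\Lambda^{\alpha+\eta}-\Lambda^\alpha)\phi=A\eta+o(\eta).
\]
Thus $\|g-1\|_{L^2(\Omega)}\ge c\eta$. This gives the term $n^{-\kappa(\alpha)/2}$ for the source.

The other term comes from the classical construction with a fixed order. Choose $k\asymp h^{-d}$ disjoint cubes $Q_j=x_j+(0,h)^d$ in $\Omega$, where $h=n^{-1/(2\beta+2\alpha+d)}$. Fix $0\ne\chi\in C_c^\infty((0,1)^d)$. For $e\in\{0,1\}^k$ put
\[
v_e=\theta h^{\beta+\alpha}\sum_je_j\chi\Big(\frac{\cdot-x_j}h\Big),\qquad f_e=1+\Lambda^\alpha v_e\quad\text{in }\Omega .
\]
Then $G_\alpha f_e=T+v_e$. Interpolation between integer Sobolev norms gives $\|v_e\|_{\beta+\alpha}\le C\theta$. So $(\alpha,f_e)\in\Theta_n$ for small $\theta$.

By the Varshamov--Gilbert bound \cite[Lemma 2.9]{Ts}, there are at least $2^{k/8}+1$ words $e$, including $0$, with mutual Hamming distances at least $k/8$. For two of them let $v=v_e-v_{e'}$. Keeping only the sets $Q_j\times Q_j$ in the double integral for $\E_\alpha$, we find
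\[
\|f_e-f_{e'}\|_{L^2(\Omega)}\ge\frac{\E_\alpha(v)}{\|v\|}\ge ch^{-\alpha}\|v\|\ge c\theta h^\beta .
\]
The divergences are at most $Cn\theta^2h^{2\beta+2\alpha}\le C\theta^2k$. For small fixed $\theta$, the second standard bound gives the term $n^{-\nu(\alpha)}$.

If $\beta>d/2$ and $\theta$ is small, all sources in this proof are positive by the Sobolev embedding. Hence $\rho=0$ is allowed.
\end{proof}

The pairs $(\alpha,1)$ and $(\alpha+\eta,g)$ also show that the exponent in \eqref{eq:stab} cannot be increased when $M\ge M_0$ and $\alpha<\alpha_+$.

The term $n^{-\nu(\alpha)}$ is the usual rate for inverting a known operator that gains $\alpha$ derivatives. It dominates $n^{-\kappa(\alpha)/2}$ exactly when
\begin{equation}\label{eq:free}
d\,\kappa(\alpha)\ge1-\alpha .
\end{equation}
Thus \eqref{eq:free} is the precise condition under which the source can be recovered as fast as if the order were known.

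\section{Examples}\label{sec:ex}
The examples below are analytic consequences of Section \ref{sec:error}.

\subsection{Sources in $H^1$}
For $\beta=1$, the smoothness assumed in \cite{SWYY}, we have $\kappa(\alpha)=1/2$ for every $\alpha$. On the classes of Theorem \ref{thm:main}, the minimax rate for the order is therefore $n^{-1/4}$ in every dimension. The rate for the source is $n^{-1/(2+2\alpha+d)}$, with one exception. For $d=1$ and $\alpha<1/2$, condition \eqref{eq:free} fails and the rate drops to $n^{-1/4}$.

\subsection{The Role of the Assumptions}
Suppose that $2\beta+\alpha<1$. The constant source has every Sobolev regularity, so \eqref{eq:tail} gives $T=G_\alpha1\in H^r(\R^d)$ for all $r<(1+\alpha)/2$. For every $a$ slightly larger than $\alpha$, we then have $T=G_ag$ with $g=\Lambda^aT\in H^\beta(\Omega)$. Moreover $g\ge0$, by \eqref{eq:pos} and \eqref{eq:sub}. So uniqueness fails below the threshold in Assumption \ref{ass}, even for nonnegative sources.

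The test state of \cite{SWYY} is $u=(1-|x|^2)_+^{1+\alpha/2}$ on the unit ball. Its source is a polynomial that changes sign. Since $u\notin C^\infty(\R^d)$, Corollary \ref{cor:unique} identifies its order among smooth sources. However, $u\in H^r(\R^d)$ for all $r<(3+\alpha)/2$. If $\alpha<1$, all orders near $\alpha$ therefore fit $u$ with an $H^1$ source. So the sign condition in \eqref{eq:class} cannot simply be dropped.

\subsection{An Unknown Drift and Potential}
Let $1<\alpha<2$. Suppose that $u\in V_\alpha$ is nonzero and nonnegative, and solves
\[
\Lambda^\alpha u+b\cdot\nabla u+b_0u=f\quad\text{in }\Omega,
\]
with $b,b_0,f\in C^\infty(\overline\Omega)$ and $f\ge0$. If $u$ were smooth on $\R^d$, then $u$ and $\nabla u$ would vanish at each $x_0\in\partial\Omega$. This would give $f(x_0)=\Lambda^\alpha u(x_0)<0$, which is impossible. By Corollary \ref{cor:unique}, $u$ determines the order within $(1,2)$, although the smooth drift, potential and source are all unknown.

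\section{Conclusion}\label{sec:concl}
The order need not be known in the inverse source problem for the fractional Poisson equation. On a Lipschitz domain, any boundary singularity of the state identifies the order among smooth sources. For nondegenerate, almost nonnegative $H^\beta$ sources with $\beta>0$ and $2\beta+\alpha>1$, we found the sharp stability exponent for the order. For bounded states and additive Gaussian noise, we also found the minimax rates of both unknowns. Three questions remain open: the growth of the constants with the dimension, the optimal rates under relative noise, and whether trained MC-fPINNs attain the rates proved here.

\end{document}
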